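# A Short Proof of Well-posedness and Exponential Decay for Closed-Loop Convection-Cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hu, Liu and Wang on the closed-loop system for convection-cooling. The setting is theirs: a bounded domain in two or three dimensions on which the Stokes operator and the Neumann Laplacian have $H^2$ regularity. One trilinear estimate, combined with the energy inequality for the heat equation, yields global existence, uniqueness and all of the decay estimates. These hold in $H^1$ for $H^1$ data, and in $H^2$ for $H^2$ data satisfying the Neumann condition. No maximum principle is used, so $H^1$ data need not be bounded. The smallness condition on the feedback parameters involves the datum only through its $L^2$ norm, and it is needed only for decay with prefactor one.

**Keywords:** convection-cooling, feedback law, closed-loop system, well-posedness, exponential decay

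## 1. Introduction

Stirring a fluid can bring its temperature to equilibrium faster than conduction alone (cf. [4]). A feedback design chooses the stirring velocity from the current temperature, and so turns a linear diffusion-convection equation into a nonlinear, nonlocal one. This note concerns the design proposed by Hu, Liu and Wang [10].

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected domain with Lipschitz boundary $\Gamma$. Given a diffusivity $\kappa>0$, a control weight $\gamma>0$ and a parameter $\tau>0$, the closed-loop system is

$$
\frac{\partial T}{\partial t}=\kappa\Delta T-\mathbf v\cdot\nabla T,\qquad \frac{\partial T}{\partial n}\Big|_\Gamma=0,\qquad T(0)=T_0, \tag{1.1}
$$

$$
\mathbf v=-\frac{\tau}{\gamma}A^{-1}\mathbb P\big(T\nabla E_\tau^{-1}T\big). \tag{1.2}
$$

Here $\mathbb P$ is the Leray projector, $A=-\mathbb P\Delta$ is the no-slip Stokes operator, and $E_\tau=I-\kappa\tau\Delta$ carries the Neumann condition. Adding a constant to $T$ does not change $\mathbf v$, and the spatial mean is conserved. We therefore take $T_0$ to have mean zero.

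Write $V=\{\mathbf v\in H_0^1(\Omega):\nabla\cdot\mathbf v=0\}$. As in [10, Sections 2.1 and 3.1], the self-adjoint operators $A$ and $E_\tau$ are taken throughout to have the domains

$$
D(A)=V\cap H^2(\Omega),\qquad D(E_\tau)=\Big\{u\in H^2(\Omega):\frac{\partial u}{\partial n}\Big|_\Gamma=0\Big\}. \tag{1.3}
$$

This is a regularity property of $\Omega$. It holds for smooth domains and for convex polygons and polyhedra (cf. [3, 5, 6, 12]), but not for every Lipschitz domain. Both the argument of [10] and ours rely on it.

The main result on the closed loop, [10, Theorem 3.3], states that (1.1)–(1.2) has a unique solution for $T_0\in H^1(\Omega)\cap L^\infty(\Omega)$. It states further that, when $\tau/\gamma^2$ is sufficiently small, there is $\delta_0>0$ with

$$
\|\nabla T\|_{L^2}^2\le e^{-\delta_0t}\|\nabla T_0\|_{L^2}^2,\qquad \int_0^\infty\|\Delta T\|_{L^2}^2\,dt<\infty. \tag{1.4}
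$$

If also $T_0\in H^2(\Omega)$, there is $\delta_1>0$ with

$$
\|\Delta T\|_{L^2}^2\le e^{-\delta_1t}\|\Delta T_0\|_{L^2}^2,\qquad \int_0^\infty\|\nabla\Delta T\|_{L^2}^2\,dt<\infty, \tag{1.5}
$$

$$
\Big\|\frac{\partial T}{\partial t}\Big\|_{L^2}\le C(\kappa,\gamma,\tau)\,e^{-\max\{\delta_0,\delta_1\}t}\|\Delta T_0\|_{L^2}. \tag{1.6}
$$

The $H^2$ datum is understood here to satisfy the Neumann condition. Remark 3.3 shows that (1.5) cannot hold otherwise.

The law (1.2) comes from instantaneous control (cf. [9]) and is closely related to the steepest-descent stirring of Lin, Thiffeault and Doering [13]. Related feedback laws for mixing are studied in [11], and stationary open-loop cooling in [7, 16]. The only earlier proof of (1.4)–(1.6) known to us is that of [10]. It starts from the linear theory of Barbu and Marinoschi [2] for a prescribed velocity and uses Stampacchia's maximum principle to bound $\mathbf v$. It then makes separate calculations for $\nabla T$ and for $\Delta T$, and treats uniqueness by a duality estimate. For existence it refers to the linear problem, without a fixed point argument for the feedback.

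We replace these ingredients by one estimate, Lemma 2.1. With $|\cdot|_s$ denoting the Sobolev norm of order $s$, it gives

$$
|\mathbf v\cdot\nabla T|_{s-1}\le K\,|T|_0\,|T|_1\,|T|_s,\qquad K=c_\Omega\frac{\sqrt\tau}{\gamma\sqrt\kappa}.
$$

The coefficient $|T|_0|T|_1$ is square integrable in time by the $L^2$ energy identity, which gives global bounds. By Cauchy–Schwarz the right-hand side is also at most $K|T_0|_0^2|T|_{s+1}$. Diffusion absorbs this term when $\tau/\gamma^2$ is small, which gives decay. The cases $s=1$ and $s=2$ are handled together.

The surrounding method is classical. Local existence is the usual contraction for semilinear parabolic equations (cf. [8]). The use of the dissipation integral in Grönwall's inequality follows the theory of the two-dimensional Navier–Stokes equations (cf. [14, 15]). Energy estimates and Agmon's inequality also appear in [10]. Our contribution is the trilinear estimate for (1.2) and the observation that it suffices.

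Section 2 proves this estimate, and Section 3 proves the theorem. An elementary lemma on the heat equation is verified in the Appendix. Below, $C$ denotes a positive constant that depends only on $\Omega$ and may change from line to line.

## 2. Preliminaries and an Estimate for the Feedback Law

### 2.1. Function Spaces

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the Neumann operator $-\Delta$ on mean-zero functions, with orthonormal eigenfunctions $e_k$. Let $X_s$ be the space of series $u=\sum_k u_ke_k$ for which

$$
|u|_s^2=\sum_k\lambda_k^su_k^2<\infty .
$$

Then $X_0$, $X_1$ and $X_2$ consist of the mean-zero elements of $L^2(\Omega)$, $H^1(\Omega)$ and $D(E_\tau)$, respectively, and $X_{-1}$ is the dual of $X_1$. Moreover,

$$
|u|_0=\|u\|_{L^2},\quad |u|_1=\|\nabla u\|_{L^2},\quad |u|_2=\|\Delta u\|_{L^2},\quad |u|_3=\|\nabla\Delta u\|_{L^2}.
$$

Clearly $\lambda_1|u|_s^2\le|u|_{s+1}^2$. Cauchy–Schwarz gives $|u|_1^2\le|u|_0|u|_2$ and $|u|_2^2\le|u|_1|u|_3$. The first inequality and the product of the two give

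$$
|u|_1|u|_s\le|u|_0|u|_{s+1},\qquad s=1,2. \tag{2.1}
$$

By (1.3) and the closed graph theorem, $\|u\|_{H^2}\le C|u|_2$ on $X_2$ and $\|\mathbf v\|_{H^2}\le C\|A\mathbf v\|_{L^2}$ on $D(A)$. We also use the Sobolev, interpolation and Agmon inequalities for $d\le3$ (cf. [1, 15]):

$$
\|f\|_{L^6}\le C\|f\|_{H^1},\qquad \|f\|_{L^3}\le C\|f\|_{L^2}^{1/2}\|f\|_{H^1}^{1/2},\qquad \|f\|_{L^\infty}\le C\|f\|_{H^1}^{1/2}\|f\|_{H^2}^{1/2}. \tag{2.2}
$$

Finally, integration by parts shows that

$$
(\mathbf v\cdot\nabla z,\phi)=-(z,\mathbf v\cdot\nabla\phi),\qquad \mathbf v\in V,\quad z,\phi\in H^1(\Omega). \tag{2.3}
$$

In particular, $\mathbf v\cdot\nabla z$ has mean zero and is orthogonal to $z$.

### 2.2. The Trilinear Estimate

For $u,w\in X_1$, set

$$
B(u,w)=-\frac\tau\gamma A^{-1}\mathbb P\big(u\nabla E_\tau^{-1}w\big),\qquad N(u)=B(u,u)\cdot\nabla u,\qquad [u]=|u|_0^{1/2}|u|_1^{1/2}.
$$

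The closed-loop equation then reads $T'=\kappa\Delta T-N(T)$.

**Lemma 2.1.** *Assume (1.3). There is a constant $c_\Omega$, depending only on $\Omega$, such that with $K=c_\Omega\sqrt\tau/(\gamma\sqrt\kappa)$,*

$$
|B(u,w)\cdot\nabla z|_{s-1}\le K\,[u]\,[w]\,|z|_s,\qquad s=0,1,2, \tag{2.4}
$$

*for all $u,w\in X_1$ and $z\in X_1\cap X_s$.*

*Proof.* Put $\eta=E_\tau^{-1}w$ and $\mathbf v=B(u,w)$. Since $1+\kappa\tau\lambda_k\ge\sqrt{\kappa\tau\lambda_k}$, we have $|\eta|_j\le(\kappa\tau)^{-1/2}|w|_{j-1}$ for $j=1,2$. Hölder's inequality gives

$$
\|\nabla\mathbf v\|_{L^2}^2=(A\mathbf v,\mathbf v)\le\frac\tau\gamma\|u\|_{L^3}\|\nabla\eta\|_{L^2}\|\mathbf v\|_{L^6},\qquad 
\|A\mathbf v\|_{L^2}\le\frac\tau\gamma\|u\|_{L^3}\|\nabla\eta\|_{L^6}.
$$

By (2.2) and Poincaré's inequality, it follows that

$$
\|\mathbf v\|_{H^j}\le C\frac{\sqrt\tau}{\gamma\sqrt\kappa}\,[u]\,|w|_{j-1},\qquad j=1,2.
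$$

Taking the geometric mean of these two bounds and using (2.2) again, we obtain

$$
\|\mathbf v\|_{L^\infty}+\|\nabla\mathbf v\|_{L^3}\le C\|\mathbf v\|_{H^1}^{1/2}\|\mathbf v\|_{H^2}^{1/2}\le C\frac{\sqrt\tau}{\gamma\sqrt\kappa}\,[u]\,[w].
$$

It remains to bound $|\mathbf v\cdot\nabla z|_{s-1}$ by $C(\|\mathbf v\|_{L^\infty}+\|\nabla\mathbf v\|_{L^3})|z|_s$. For $s=0$ this follows from (2.3), and for $s=1$ it is immediate. For $s=2$, the product rule gives

$$
\|\nabla(\mathbf v\cdot\nabla z)\|_{L^2}\le\|\nabla\mathbf v\|_{L^3}\|\nabla z\|_{L^6}+\|\mathbf v\|_{L^\infty}\|\nabla^2z\|_{L^2},
$$

and both norms of $z$ are at most $C|z|_2$. Membership in $X_1$ requires no boundary condition, so the proof is complete. $\square$

The only linear evolution result we need is the following standard fact.

**Lemma 2.2.** *Let $s\in\{0,1,2\}$, $b>0$, $u(0)\in X_s$ and $f\in L^2(0,b;X_{s-1})$. Then $u'=\kappa\Delta u+f$ has a unique solution in $L^2(0,b;X_1)\cap H^1(0,b;X_{-1})$. It belongs to $C([0,b];X_s)\cap L^2(0,b;X_{s+1})$, the function $|u|_s^2$ is absolutely continuous, and*

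$$
\frac d{dt}|u|_s^2+\kappa|u|_{s+1}^2\le\frac1\kappa|f|_{s-1}^2. \tag{2.5}
$$

*One also has $\frac12\frac d{dt}|u|_0^2+\kappa|u|_1^2=\langle f,u\rangle$.*

## 3. Well-posedness and Asymptotic Behavior of the Closed-Loop System

By a *solution* of (1.1)–(1.2) we mean a function $T$ that lies in $L^\infty(0,b;X_0)\cap L^2(0,b;X_1)$ for every $b>0$ and satisfies $T'=\kappa\Delta T-N(T)$ in $X_{-1}$, with $T(0)=T_0$. By (2.4) with $s=0$, such a function has $N(T)\in L^2(0,b;X_{-1})$. Thus the initial value is meaningful and Lemma 2.2 applies.

**Theorem 3.1.** *Assume (1.3). Let $\kappa,\gamma,\tau>0$, $s\in\{1,2\}$ and $T_0\in X_s$, and set*

$$
\rho=\frac K\kappa|T_0|_0^2=c_\Omega\frac{\sqrt\tau}{\gamma\,\kappa^{3/2}}\|T_0\|_{L^2}^2 .
$$

*Then (1.1)–(1.2) has a unique solution. It belongs to $C([0,\infty);X_s)$, and for all $t\ge0$,*

$$
|T(t)|_s^2+\kappa\int_0^t|T|_{s+1}^2\,dt'\le e^{\rho^2/4}|T_0|_s^2,\qquad |T(t)|_s^2\le e^{\rho^2/4-\kappa\lambda_1t}|T_0|_s^2. \tag{3.1}
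$$

*If $\rho<1$ and $\delta=\frac12\kappa\lambda_1(1-\rho^2)$, then*

$$
|T(t)|_s\le e^{-\delta t}|T_0|_s. \tag{3.2}
$$

*If $\rho<1$ and $s=2$, then also*

$$
\Big\|\frac{\partial T}{\partial t}\Big\|_{L^2}\le2\kappa\,e^{-\delta t}\|\Delta T_0\|_{L^2}. \tag{3.3}
$$

*Proof.* **Global bounds.** Suppose first that $T\in C([0,b];X_s)$ is a solution on some interval $[0,b]$. Since $(N(T),T)=0$, we have $\frac d{dt}|T|_0^2=-2\kappa|T|_1^2$, and so $|T|_0\le|T_0|_0$. By (2.4) and (2.5),

$$
\frac d{dt}|T|_s^2+\kappa|T|_{s+1}^2\le g\,|T|_s^2,\qquad g=\frac{K^2}\kappa|T|_0^2|T|_1^2=-\frac{K^2}{4\kappa^2}\frac d{dt}|T|_0^4. \tag{3.4}
$$

Hence $\int_0^bg\,dt\le\rho^2/4$. Grönwall's inequality gives the first bound in (3.1) on $[0,b]$. Using $|T|_{s+1}^2\ge\lambda_1|T|_s^2$ in (3.4) gives the second.

**Existence.** Fix $R>e^{\rho^2/8}|T_0|_s$. By (2.4) and $[u]\le C|u|_s$, the map $N$ is the diagonal of a bounded trilinear map from $X_s\times X_s\times X_s$ to $X_{s-1}$. It is therefore Lipschitz, with some constant $\ell>0$, on the ball $|u|_s\le2R$.

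Take $b=\kappa/(4\ell^2)$ and any datum of norm at most $R$ in $X_s$. For $S$ in the closed ball of radius $2R$ in $C([0,b];X_s)$, let $\Phi S$ solve $u'=\kappa\Delta u-N(S)$ with that datum. By (2.5),

$$
\sup_{[0,b]}|\Phi S|_s^2\le R^2+\frac{b\ell^2}{\kappa}(2R)^2=2R^2,\qquad \sup_{[0,b]}|\Phi S_1-\Phi S_2|_s^2\le\frac14\sup_{[0,b]}|S_1-S_2|_s^2 .
$$

So $\Phi$ is a contraction of the ball, and its fixed point is a solution on $[0,b]$. Starting from $T_0$, the bound (3.1) keeps $|T|_s\le R$. The construction can thus be repeated indefinitely with the same $b$.

**Uniqueness.** Let $S$ be any solution with datum $T_0$, and let $\theta=S-T$. Then

$$
N(S)-N(T)=B(S,S)\cdot\nabla\theta+\big(B(S,\theta)+B(\theta,T)\big)\cdot\nabla T .
$$

The first term is orthogonal to $\theta$. By (2.4) with $s=1$, the second has $L^2$ norm at most $h|\theta|_1$, where $h=CK(|S|_1+|T|_1)|T|_1$. Since $|T|_1$ is bounded, $h$ is locally square integrable in time. Consequently,

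$$
\frac12\frac d{dt}|\theta|_0^2+\kappa|\theta|_1^2\le h|\theta|_1|\theta|_0\le\kappa|\theta|_1^2+\frac{h^2}{4\kappa}|\theta|_0^2,
$$

and Grönwall's inequality gives $\theta=0$.

**Decay for $\rho<1$.** By (2.1), the right-hand side of (3.4) is at most $\kappa\rho^2|T|_{s+1}^2$. Therefore

$$
\frac d{dt}|T|_s^2\le-\kappa(1-\rho^2)|T|_{s+1}^2\le-2\delta|T|_s^2,
$$

which proves (3.2). When $T_0\in X_2$, the equation, (2.4) and (2.1) give

$$
|T'|_0\le\kappa|T|_2+K|T|_0|T|_1^2\le\kappa(1+\rho)|T|_2 .
$$

Together with (3.2), this proves (3.3). $\square$

**Remark 3.2.** Theorem 3.1 contains [10, Theorem 3.3]. The condition $\rho<1$ reads

$$
\frac\tau{\gamma^2}\,\|T_0\|_{L^2}^4<\frac{\kappa^3}{c_\Omega^2},
$$

so it holds when $\tau/\gamma^2$ is sufficiently small. Then (1.4), (1.5) and (1.6) follow from (3.1)–(3.3) with $\delta_0=\delta_1=\delta$ and $C(\kappa,\gamma,\tau)=2\kappa$. The two time integrals are at most $\kappa^{-1}e^{\rho^2/4}|T_0|_s^2$ for $s=1$ and $s=2$, respectively.

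The proof in [10] requires $\tau\gamma^{-2}\|T_0\|_{L^\infty}^2\|T_0\|_{L^2}^2$ to be small. Since $\|T_0\|_{L^2}^2\le|\Omega|\,\|T_0\|_{L^\infty}^2$, our condition is no more restrictive, up to the value of the constant.

**Remark 3.3.** No case of (1.5) is lost by requiring $T_0\in X_2$. Suppose that $T_0\in X_1$ and $\int_0^1\|\nabla\Delta T\|_{L^2}^2\,dt<\infty$. By (3.1), $T(t)\in X_2$ for almost every $t$, and hence $T\in L^2(0,1;X_3)$. The equation and (2.4) then give $T'\in L^2(0,1;X_1)$. Each Fourier coefficient of $T$ satisfies

$$
\lambda_k^2T_k(0)^2\le\int_0^1\lambda_k^2\big(T_k^2+2|T_kT_k'|\big)\,dt\le\int_0^1\big((\lambda_k^2+\lambda_k^3)T_k^2+\lambda_k|T_k'|^2\big)\,dt .
$$

Summing over $k$ shows that $T_0\in X_2$. Thus (1.5) itself forces the Neumann condition on $T_0$.

## 4. Conclusions

On domains satisfying (1.3), the closed-loop theorem of [10] follows from the trilinear estimate (2.4) and the energy inequality for the heat equation. The same argument covers unbounded $H^1$ data, proves uniqueness in the energy class, and gives exponential decay with an explicit prefactor for all $\kappa,\gamma,\tau>0$. Like the estimates of [10], ours are upper bounds. They do not show that the feedback cools faster than pure diffusion.

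## Appendix

**Proof of Lemma 2.2.** The Fourier coefficients of any solution satisfy $u_k'+\kappa\lambda_ku_k=f_k$, which determines them. Multiplying by $2\lambda_k^su_k$ gives

$$
(\lambda_k^su_k^2)'+2\kappa\lambda_k^{s+1}u_k^2=2\lambda_k^sf_ku_k\le\kappa\lambda_k^{s+1}u_k^2+\kappa^{-1}\lambda_k^{s-1}f_k^2. \tag{A.1}
$$

Hence both $\sup_{[0,b]}\lambda_k^su_k^2$ and $\kappa\int_0^b\lambda_k^{s+1}u_k^2\,dt$ are at most

$$
\lambda_k^su_k(0)^2+\kappa^{-1}\int_0^b\lambda_k^{s-1}f_k^2\,dt,
$$

which is summable in $k$. The series $\sum_ku_ke_k$ therefore converges in $C([0,b];X_s)\cap L^2(0,b;X_{s+1})$ and solves the equation. Integrating (A.1) over an arbitrary time interval and summing over $k$ gives the absolute continuity, the inequality (2.5) and, with $s=0$, the energy identity. $\square$

## References

[1] S. Agmon, *Lectures on Elliptic Boundary Value Problems*, Van Nostrand, 1965.

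[2] V. Barbu, G. Marinoschi, An optimal control approach to the optical flow problem, *Systems Control Lett.* 87 (2016) 1–9.

[3] P. Constantin, C. Foias, *Navier–Stokes Equations*, University of Chicago Press, 1988.

[4] P. Constantin, A. Kiselev, L. Ryzhik, A. Zlatoš, Diffusion and mixing in fluid flow, *Ann. of Math.* 168 (2008) 643–674.

[5] M. Dauge, Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners, *SIAM J. Math. Anal.* 20 (1989) 74–97.

[6] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[7] C. He, W. Hu, L. Mu, Optimal control of convection-cooling and numerical implementation, arXiv:2009.01936.

[8] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Math. 840, Springer, 1981.

[9] M. Hinze, S. Volkwein, Analysis of instantaneous control for the Burgers equation, *Nonlinear Anal.* 50 (2002) 1–26.

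[10] W. Hu, J. Liu, Z. Wang, Bilinear control of convection-cooling: from open-loop to closed-loop, arXiv:2107.06374.

[11] W. Hu, C. N. Rautenberg, X. Zheng, Feedback control for fluid mixing via advection, *J. Differential Equations* 374 (2023).

[12] R. B. Kellogg, J. E. Osborn, A regularity result for the Stokes problem in a convex polygon, *J. Funct. Anal.* 21 (1976) 397–431.

[13] Z. Lin, J.-L. Thiffeault, C. R. Doering, Optimal stirring strategies for passive scalar mixing, *J. Fluid Mech.* 675 (2011) 465–476.

[14] J.-L. Lions, G. Prodi, Un théorème d'existence et unicité dans les équations de Navier–Stokes en dimension 2, *C. R. Acad. Sci. Paris* 248 (1959) 3519–3521.

[15] R. Temam, *Navier–Stokes Equations and Nonlinear Functional Analysis*, 2nd ed., SIAM, 1995.

[16] T. Wang, Z. Zhou, A divergence-free finite element discretization of a convection-cooling optimal control problem, arXiv:2611.22616.
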